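# The Exact Regret of Cascading Bandits With Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade of inference models can learn its best ordering with bounded regret, because every model is occasionally reached for free. We determine the size of this regret when free observations are rare. We give an explicit formula for its leading term, for every horizon and every joint law of the scoring modules. No consistent policy beats the formula, and a modification of Thompson Sampling attains it without knowing the horizon or any parameter. We also find the exact leading term for Thompson Sampling itself. It exceeds the optimum by a factor of at most $e=2.718\ldots$, and this factor is tight even for independent scorers. The corresponding factor for lower confidence bound policies is unbounded.

**Index Terms:** cascade bandits, sleeping bandits, bounded regret, Thompson Sampling

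## I. Introduction

An inference service often passes a query through several models and returns the first answer that a scoring module accepts [2]. An accepted answer can still be wrong, so the order of the models must be learned from user feedback. Sri Prakash, Karamchandani and Moharir [1] formulated this problem as a variant of the cascade bandit [3]. They showed that policies which commit to an ordering have logarithmic regret, while a Lower Confidence Bound (LCB) policy and Thompson Sampling (TS) have $O(1)$ regret.

Once regret is bounded, its size is the whole question. The bounds in [1] contain the inverse square of the probability that a given model is the only one to accept. For five scorers that each accept with probability $0.9$, this is about $10^8$. Such bounds do not reveal the cost of learning a cascade, or whether LCB and TS are the right policies.

The cost is governed by two effects. Samples of a model have *deadlines*: to keep it behind a rival, the learner needs evidence that grows with the logarithm of the traffic the two compete for. Samples also have *prices*: trying a model in place of a slightly better one is cheap, but only a small share of the traffic may allow it. Prices therefore fall with time. We show that the optimal policy buys each sample near its deadline, at the lowest price then available.

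The model is a sleeping bandit in which availability is hidden. Kleinberg, Niculescu-Mizil and Sharma [4] found the logarithmic regret of sleeping bandits up to constant factors under worst-case availability, and Chatterjee et al. [5] gave a logarithmic bound for TS. The closest work on bounded regret is by Degenne, Garcelon and Perchet [6]. When a free side observation arrives with probability $\epsilon$, they obtain regret of order $\sum_i\log(1/\epsilon)/\Delta_i$, up to constants and iterated logarithms. In their model each arm has a single nonzero price.

The exact theory of Lai and Robbins [7], and its extensions [8], [9], describe the coefficient of $\log T$. In the setting of [1] this coefficient is zero. TS attains the optimal coefficient in ordinary bandits [10], [11], although it can fail to do so in linear bandits [12]. The idea of exploring when exploration is cheap appears in opportunistic bandits [13], where the price is announced to the learner. Other recent cascade models are studied in [14], [15].

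Our contributions are the following.

- We prove an explicit lower bound $\mathcal C^*$ for all consistent policies (Theorem 1), and give a policy that attains it (Theorem 5). The two results also settle the leading term for Bernoulli sleeping bandits with i.i.d. availability, uniformly over the availability law.
- We show that LCB can miss $\mathcal C^*$ by an arbitrary factor, even with Kullback–Leibler confidence intervals (Theorem 2).
- We find the leading term for TS (Theorem 3), and show that its worst-case ratio to $\mathcal C^*$ is exactly $e$ (Theorem 4).

## II. Problem Setup

There are $K\ge2$ arms with error probabilities $0<p_1<\dots<p_K<1$. The learner knows neither these values nor their order. The scorer outputs $X(t)\in\{0,1\}^K$ are i.i.d. across slots with an arbitrary law $Q$. Arm $i$ *accepts* if $X_i(t)=1$. The model of [1] is the case in which $Q$ is a product law with means $\mu_i$.

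In slot $t$ the learner chooses an ordering, and the first accepting arm $I_t$ is shown. The learner observes $I_t$ and whether its answer was an error. Given the past, $X(t)$ and $I_t=i$, an error occurs with probability $p_i$. Let $S_i(t)$ be the number of times arm $i$ was shown before slot $t$. Let $\hat p_{i,n}$ be the error frequency in its first $n$ feedbacks, which we regard as drawn in advance.

Let $J_t=\min\{j:X_j(t)=1\}$ be the best accepting arm. The ordering $(1,\dots,K)$ always shows $J_t$, so it is optimal for every $Q$. A slot is a *mistake* if $I_t\ne J_t$. Slots in which no arm accepts contribute no regret. Splitting each loss into consecutive gaps, as in [4], the regret is
$$
\mathcal R(T)=\mathbb E\sum_{t\le T}(p_{I_t}-p_{J_t})=\sum_{j<i}(p_{j+1}-p_j)\,\mathbb E M_{ij},\tag{1}
$$
where $M_{ij}=\#\{t\le T:I_t=i,\ J_t\le j\}$.

Logarithms are natural. Write $\mathrm{kl}$ for the Bernoulli divergence and $\mathrm{kl}^+(x,u)=\mathrm{kl}(x,u)\mathbf 1\{x>u\}$. For $j<i$ put $\Delta_{ij}=p_i-p_j$ and $\kappa_{ij}=\mathrm{kl}(p_i,p_j)$. For $j\le i$ put
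$$
q_{ij}=\mathbb P(J_t=j,\ X_i(t)=1),\qquad D_{ij}=\log(1/q_{ij})\in[0,\infty].
$$
A chance to show $i$ in place of $j$ arrives about once in $e^{D_{ij}}$ slots. A free sample of $i$ arrives about once in $e^{D_{ii}}$ slots. Define
$$
N_i(s)=\max_{j<i}\frac{(s-D_{ij})^+}{\kappa_{ij}},\qquad H_{ij}=\min\{\log T,\,D_{i,j+1},\dots,D_{ii}\},
$$
$$
\boxed{\ \mathcal C^*=\sum_{1\le j<i\le K}(p_{j+1}-p_j)\,N_i(H_{ij}).\ }\tag{2}
$$

Let $H_i=\min\{\log T,D_{ii}\}$. The scale of the problem is $\Lambda=\max\{2,H_1,\dots,H_K\}$. We allow $T=\infty$ whenever $\Lambda$ is finite. The vector $p$ is fixed throughout. Constants $c,C$ and those hidden in $O(\cdot)$ may depend on $p$, but never on $Q$ or $T$. Each $N_i$ is Lipschitz with $N_i(0)=0$, so $\mathcal C^*=O(\Lambda)$.

Two cases illustrate (2). If every arm always accepts, then $\mathcal C^*=\sum_{i>1}\Delta_{i1}\log T/\kappa_{i1}$, the Lai–Robbins bound. If the scorers are independent with $1/2\le\mu_i<1$, put $a_j=\sum_{l<j}\log\frac1{1-\mu_l}$. Then $D_{ij}=a_j+O(1)$. For $T=\infty$ we get $\Lambda=a_K+O(1)$ and
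$$
\mathcal C^*=\sum_{j<i}(p_{j+1}-p_j)\max_{l\le j}\frac{a_{j+1}-a_l}{\mathrm{kl}(p_i,p_l)}+O(1).\tag{3}
$$
In this case $\mathcal C^*$ has order exactly $\Lambda$ as $\Lambda\to\infty$.

A fixed ordering has zero regret on some instances, so a lower bound needs a restriction on policies. We use that of [7], uniformly over the scorers. A policy is *consistent* on a family $\mathcal Q$ of laws if
$$\sup_{Q\in\mathcal Q}\mathcal R(t)=o(t^\alpha)$$
for every $\alpha>0$ and every assignment of distinct error probabilities in $(0,1)$ to the arms.

## III. Results

### A. Lower Bound

**Theorem 1.** *Let a policy be consistent on $\mathcal Q$. For every $\gamma>0$ there is a constant $C$, depending only on $p$, $\gamma$, $\mathcal Q$ and the policy, such that*
$$\mathcal R(T)\ge\mathcal C^*-\gamma\Lambda-C\qquad\text{for all }Q\in\mathcal Q\text{ and all }T.$$
*This holds even if the policy knows $Q$ and sees $X(t)$ before choosing its ordering.*

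*Proof.* Fix $l<i$ with $q_{il}>0$, and a small $\delta>0$. Form $p'$ from $p$ by replacing $p_i$ with $p_l-\delta$. Among the first $t$ slots, let $W$ count those in which $i$ accepts and the accepting arm of least label is $l$. Let $Y$ count those among them that show $i$. Under both $p$ and $p'$, the variable $W$ is binomial with mean $z=tq_{il}$.

Each of the $Y$ slots costs $\Delta_{il}$ under $p$. Each of the other $W-Y$ slots costs at least $\delta$ under $p'$. The inequalities of Markov and Chebyshev give
$$
\mathbb P_p(Y\ge z/4)+\mathbb P_{p'}(Y<z/4)\le\frac4z\Big(\frac{\mathcal R_p(t)}{\Delta_{il}}+1+\frac{\mathcal R_{p'}(t)}\delta\Big).
$$
By the Bretagnolle–Huber inequality and the chain rule [16, Theorem 14.2 and Lemma 15.1], the left side is at least
$$\tfrac12\exp\big(-\mathbb E_pS_i(t+1)\,\mathrm{kl}(p_i,p_l-\delta)\big).$$
Consistency therefore yields
$$\mathbb E_pS_i(t+1)\,\mathrm{kl}(p_i,p_l-\delta)\ge\log t-D_{il}-o(\log t),$$
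uniformly in $Q$. Choose $\delta$ small and maximize over $l$. For any $\gamma'>0$ we obtain
$$\mathbb E_pS_i(t+1)\ge N_i(\log t)-\gamma'\log t-C\qquad\text{for all }t\ge1.$$

Now take $t=\lfloor e^{H_{ij}}\rfloor\le T$. The expected number of slots up to $t$ in which $i$ accepts and the best accepting arm exceeds $j$ is $t\sum_{j<l\le i}q_{il}\le K$. Hence $\mathbb EM_{ij}\ge N_i(H_{ij})-\gamma'\Lambda-C$. Substitute this in (1). ∎

### B. LCB

A confidence bound policy measures its evidence against $\log t$, while Theorem 1 requires only $\log(tq_{ij})$. Consider any policy that places unsampled arms first and sorts the others by an index $L_i(t)$ satisfying
$$
\hat p_{i,n}-\sqrt{2\log t/n}\ \le\ L_i(t)\ \le\ \inf\{u>0:n\,\mathrm{kl}^+(\hat p_{i,n},u)\le\log t\},\qquad n=S_i(t).
$$
The left endpoint is the LCB policy of [1]. The right endpoint is its Kullback–Leibler version.

**Theorem 2.** *Let $K=2$, $T=\infty$ and $0<\delta<1$. Take independent scorers with $\mu_1=1-e^{-\delta\lambda}$ and $\mu_2=e^{-\lambda}$. For every $p$, any such policy satisfies*
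$$\liminf_{\lambda\to\infty}\mathcal R(\infty)/\mathcal C^*\ge1/\delta.$$

The proof is in the Appendix.

### C. Thompson Sampling

In each slot, TS independently draws
$$\theta_i(t)\sim\mathrm{Beta}\big(1+n\hat p_{i,n},\,1+n(1-\hat p_{i,n})\big),\qquad n=S_i(t),$$
and sorts the arms by increasing $\theta_i(t)$.

To describe its regret, define for real $n\ge0$
$$d_i(n)=\min_{j<i}(D_{ij}+n\kappa_{ij}).$$
For $n>0$ we have $d_i(n)<s$ exactly when $n<N_i(s)$. Thus $e^{d_i(n)}$ is the deadline for sample $n$ of arm $i$. Two rivals matter at that time:

- The *binding rival* $b_i(n)$ attains the minimum in $d_i(n)$. It is the arm that makes the sample necessary.
- The *cheapest rival* is $f_i(n)=\max\{j<i:D_{ij}\le d_i(n)\}$. It is the least accurate of the better arms that $i$ can expect to replace before the deadline.

The set of $n\in(0,N_i(H_i))$ with $f_i(n)\le j$ is the interval $(0,N_i(H_{ij}))$. Hence (2) is the first of the following expressions, and we define $\mathcal C^{TS}$ by the second:
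$$
\mathcal C^*=\sum_{i\ge2}\int_0^{N_i(H_i)}\Delta_{i,f_i(n)}\,dn,\qquad
\mathcal C^{TS}=\sum_{i\ge2}\int_0^{N_i(H_i)}\Delta_{i,b_i(n)}\,dn.\tag{4}
$$

**Theorem 3.** *For all $Q$ and $T$,*
$$\mathcal R^{TS}(T)=\mathcal C^{TS}+O(\Lambda^{6/7}).$$

The proof is in the Appendix. It shows that TS takes the right number of samples at the right times, but pays the price of the binding rival.

**Theorem 4.** *For all $p$, $Q$ and $T$,*
$$\mathcal C^*\le\mathcal C^{TS}\le e\,\mathcal C^*.$$
*For every $\gamma>0$ there are $K$, $p$ and a sequence of independent scorers with $1/2\le\mu_i<1$ along which $\Lambda\to\infty$ and $\liminf\mathcal R^{TS}(\infty)/\mathcal C^*\ge e-\gamma$.*

*Proof.* The first inequality holds because $f_i(n)\ge b_i(n)$.

For the second, fix $i$ with $n^*=N_i(H_i)>0$. Let $g$ be the inverse of the convex increasing map $\Delta\mapsto\mathrm{kl}(p_i,p_i-\Delta)$. Then $g$ is concave and increasing, $g(0)=0$, and $\Delta_{ij}=g(\kappa_{ij})$. Put $h(v)=\kappa_{i,b_i(v)}$ for $v<n^*$, and $h(v)=0$ otherwise. On $(0,n^*)$ we have $h=d_i'$ almost everywhere.

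Fix $n\in(0,n^*)$. With $j=f_i(n)$ and $v=\min\{en,n^*\}$,
$$d_i(v)\le D_{ij}+v\kappa_{ij}\le d_i(n)+en\,\kappa_{ij}.$$
Hence $\kappa_{ij}\ge\frac1{en}\int_n^{en}h$. Jensen's inequality and $g(0)=0$ give
$$\Delta_{i,f_i(n)}\ge\frac1{en}\int_n^{en}g(h(v))\,dv.$$
Integrating over $n$ and exchanging the integrals,
$$
\int_0^{n^*}\Delta_{i,f_i(n)}\,dn\ \ge\ \int_0^{n^*}g(h(v))\int_{v/e}^{v}\frac{dn}{en}\,dv\ =\ \frac1e\int_0^{n^*}\Delta_{i,b_i(v)}\,dv.
$$
Summing over $i$ proves the second inequality.

For tightness, fix $\rho>1$, $\zeta>0$ and positive integers $r,m$. Use $K=r+m$ arms and $T=\infty$.

- For $j\le r$, put $u_j=x\rho^{-j}$, $p_j=1-u_j$ and $\mu_j=1-e^{-\lambda}$.
- The other $m$ arms have $\mu_i=1/2$ and distinct error probabilities in $(1-y,1)$.

As $y\to0$, we have $\Delta_{ij}\to u_j$ and $\kappa_{ij}\to-\log(1-u_j)$ for $j\le r<i$. Choose $x$ and then $y$ so small that both quantities are within a factor $1+\zeta$ of $u_j$. With $p$ now fixed, let $\lambda\to\infty$.

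Consider an arm $i>r$. We have $d_i(0)=O(1)$ and $H_i\ge r\lambda$, and $b_i(n)\le r$ while $d_i(n)<r\lambda$. Its contribution to $\mathcal C^{TS}$ is therefore at least $(1+\zeta)^{-2}r\lambda-O(1)$.

For $j\le r$, the maximum in (3) is at most
$$\frac{(1+\zeta)\lambda}{u_j}\max_{v\ge1}v\rho^{1-v}\le\frac{(1+\zeta)\lambda\rho}{e\,u_j\log\rho}.$$
For $j>r$, it equals the maximum for $j=r$ up to $O(1)$. The weight $p_{j+1}-p_j$ is $u_j(1-1/\rho)$ for $j<r$, and the weights with $j\ge r$ sum to at most $u_r$. So arm $i$ contributes at most
$$(1+\zeta)\lambda\,\frac{(r-1)(\rho-1)+\rho}{e\log\rho}+O(1)$$
to $\mathcal C^*$.

The first $r$ arms contribute at most $C'\lambda+O(1)$ to $\mathcal C^*$, where $C'$ does not depend on $m$. For large $m$, it follows that
$$\liminf_{\lambda\to\infty}\frac{\mathcal C^{TS}}{\mathcal C^*}\ge\frac{e\,r\log\rho}{(1+\zeta)^4\,[(r-1)(\rho-1)+\rho]}.$$
The right side approaches $e$ as $r\to\infty$, then $\rho\downarrow1$ and $\zeta\downarrow0$. Since $\mathcal C^*$ has order $\Lambda$, Theorem 3 transfers this bound to the regret. ∎

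*Remark 1.* TS is strictly suboptimal for every $p$ with $K\ge3$ when $T=\infty$ and the scorers are independent with a common mean $1-e^{-\lambda}\to1$. Up to $O(1)$ at the endpoints, arm 3 has $b_3(n)=1$ and $f_3(n)=2$ for
$$\lambda/\kappa_{31}<n<\min\{\lambda/(\kappa_{31}-\kappa_{32}),\,2\lambda/\kappa_{31}\}.$$
Hence $\mathcal C^{TS}-\mathcal C^*$ has order $\Lambda$.

### D. Thompson Sampling With Bids

The learner knows neither the deadlines nor the prices. Our policy uses TS to detect deadlines. When a rarely sampled arm is shown, it then requests a batch of further samples. Its index is lowered gradually, so the arm moves forward through the cascade and fills the batch at the cheapest position with enough traffic. The batch keeps TS from sampling that arm for a long time afterwards.

**Algorithm 1 (TSB).** Epoch $k\ge0$ consists of the slots $2^k\le t<2^{k+1}$. Put $m_k=\lceil k^{13/14}\rceil$.

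1. At the start of epoch $k\ge1$, arm $i$ *bids* if it was shown in epoch $k-1$, did not bid in epoch $k-1$, and has $S_i(2^k)\le k^2$. The bid is *live* until the epoch ends or the arm has been shown $m_k$ times in it.
2. In slot $t$ of epoch $k$, draw $\theta_i(t)$ as in TS and put $\beta_t=2-t/2^k$. The *index* of arm $i$ is $\min\{\theta_i(t),\beta_t\}$ if it has a live bid, and $\theta_i(t)$ otherwise.
3. Sort the arms by increasing index, breaking ties by $\theta_i(t)$. Update the statistics of the arm shown.

**Theorem 5.** *For all $Q$ and $T$,*
$$\mathcal R^{TSB}(T)\le\mathcal C^*+O(\Lambda^{13/14}\log\Lambda).$$

The proof is in the Appendix. Since $\Lambda\le2+\log T$, both TS and TSB are consistent on the family of all laws. Theorems 1 and 5 thus identify the optimal regret as $\mathcal C^*+o(\Lambda)$. A single policy attains it at all horizons, and seeing the scorer outputs in advance cannot improve the leading term. In the independent model with $1/2\le\mu_i<1$, the optimal infinite-horizon regret is $1+o(1)$ times the expression (3) as $a_K\to\infty$.

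## IV. Numerical Example

Take the error probabilities $p=(0.1,0.25,0.4,0.55,0.7)$ used in [1], with independent scorers of common mean $1-e^{-\lambda}$ and $T=\infty$. Evaluating (3) and (4) gives
$$\mathcal C^*\approx13.6\,\lambda,\qquad\mathcal C^{TS}\approx14.7\,\lambda.$$
The bounds in [1] have order $e^{8\lambda}$ on this instance.

These numbers are leading terms, not simulation results. Our error terms are not optimized, and we do not claim that TSB beats TS for moderate $\lambda$.

## V. Appendix

We analyse TS and TSB together. TS is the case in which no arm ever bids. It suffices to treat finite $T$, since $T=\infty$ follows by monotone convergence. The arguments use only $\Lambda\ge\max_iH_i$, so we may enlarge $\Lambda$ to exceed any constant depending on $p$. Put
$$\eta=\Lambda^{-1/7},\qquad\varepsilon=\Lambda^{6/7},\qquad w=20\log\Lambda.$$
Let $4\gamma_0$ be the least of $p_1$, $1-p_K$ and the consecutive gaps, and assume $\eta<\gamma_0$. Let $\mathcal F_t$ be the history before slot $t$. We call $S_i(t)$ the *level* of arm $i$. An arm is shown at most once at each level. All counts below concern slots $t\le T$.

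We distinguish two kinds of slot.

- A slot is *stalled for $j$* if $J_t=j$ and every accepting arm has index above $p_j+\eta$. Let $Z$ count the stalled slots.
- A slot is *low* if the arm shown has index below $p_{I_t}-\eta$. Let $U$ count the low slots.

In a mistake that is not stalled, the arm shown has index at most $p_{J_t}+\eta$, so the slot is low. We call such a slot a *sampling mistake* if $\theta_{I_t}(t)\le p_{J_t}+\eta$. Otherwise we call it a *bid mistake*; then $I_t$ has a live bid and $\beta_t\le p_{J_t}+\eta$. There are at most $Z+U$ mistakes in all.

**Lemma 1.** *Let $\theta\sim\mathrm{Beta}(1+nx,1+n(1-x))$, with $nx$ an integer. For $0<u<1$,*
$$\frac u{n+1}e^{-n\,\mathrm{kl}^+(x,u)}\le\mathbb P(\theta\le u)\le e^{-n\,\mathrm{kl}^+(x,u)}.$$
*If $u\ge x$, then $\mathbb P(\theta>u)\le e^{-2n(u-x)^2}$.*

*Proof.* The case $n=0$ is immediate. In general, $\mathbb P(\theta\le u)=\mathbb P(\mathrm{Bin}(n+1,u)\ge nx+1)$. This lies between $uP$ and $P$, where $P=\mathbb P(\mathrm{Bin}(n,u)\ge nx)$. Similarly, $\mathbb P(\theta>u)\le\mathbb P(\mathrm{Bin}(n,u)\le nx)$. Chernoff's bound gives both upper bounds.

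For the lower bound, use the standard estimate $\mathbb P(\mathrm{Bin}(n,v)=nx)\ge e^{-n\,\mathrm{kl}(x,v)}/(n+1)$ with $v=\min\{u,x\}$, and the monotonicity of $P$ in $u$. ∎

The next lemma uses the comparison argument of Agrawal and Goyal [11].

**Lemma 2.** *The expected number of slots stalled for $j$ with $S_j(t)=n$ is at most $C(n+1)^2e^{-n\eta^2/2}$. Hence $\mathbb EZ=O(\eta^{-6})=O(\varepsilon)$.*

*Proof.* Put $u=p_j+\eta$. Let $\pi_n$ be the probability that $\theta_j\le u$, given the first $n$ feedbacks of arm $j$. Let $E_t$ be the event that $J_t=j$ and all other accepting arms have index above $u$. Given $\mathcal F_t$, this event is independent of $\theta_j(t)$.

A stall requires $E_t$ and $\theta_j(t)>u$. On the other hand, $E_t$ and $\theta_j(t)\le u$ force $I_t=j$. So when $S_j(t)=n$,
$$\mathbb P(t\text{ is stalled for }j\mid\mathcal F_t)\le\frac{1-\pi_n}{\pi_n}\,\mathbb P(I_t=j\mid\mathcal F_t).$$
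Summing over $t$ bounds the expected count by $\mathbb E[(1-\pi_n)/\pi_n]$.

If $\hat p_{j,n}\le p_j+\eta/2$, Lemma 1 bounds this ratio by $(n+1)e^{-n\eta^2/2}/p_j$. Each of the at most $n+1$ possible values $x>p_j+\eta/2$ has probability at most $e^{-n\,\mathrm{kl}(x,p_j)}$. It therefore contributes at most
$$\frac{n+1}{p_j}\exp\big(-n[\mathrm{kl}(x,p_j)-\mathrm{kl}^+(x,u)]\big).$$
For $x\le u$, the bracket is at least $\eta^2/2$ by Pinsker's inequality. For $x\ge u$, it is an increasing affine function of $x$, so the same bound holds. ∎

**Lemma 3.** *Let $U'$ be the sum of the following two quantities:*

- *the number of slots with $\theta_{I_t}(t)<p_{I_t}-\eta$ and $S_{I_t}(t)>\Lambda^2$;*
- *the sum of $m_k$ over all bids made in epochs $k>2\Lambda$ with $2^k\le T$.*

*Then $U\le C\Lambda^2+U'$ and $\mathbb EU'\le e^{-\Lambda/5}$. Moreover,*
$$V_i(n):=\mathbb E\,\#\{t\le T:S_i(t)\le n\}\le e^{H_i}(n+C\Lambda^2).$$

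*Proof.* In a low slot, either $\theta_{I_t}(t)<p_{I_t}-\eta$ or $I_t$ has a live bid. The low slots not covered by $U'$ number at most $K(\Lambda^2+1)+K\sum_{k\le2\Lambda}m_k$. This proves the first claim.

Put $B=1+\mathbb E[Z+U]$, which is finite. A slot with $J_t=i$ either raises the level of $i$ or is a mistake. Since $J_t$ is independent of $\mathcal F_t$, we get $q_{ii}V_i(n)\le n+B$. Also $V_i(n)\le T$. Thus $V_i(n)\le e^{H_i}(n+B)$.

The event $\hat p_{i,n}<p_i-\eta/2$ has probability at most $e^{-n\eta^2/2}$. Outside it, Lemma 1 shows that each slot at level $n$ has $\theta_i(t)<p_i-\eta$ with conditional probability at most $e^{-n\eta^2/2}$. If $i$ bids in epoch $k$, then $S_i(t)\le k^2$ for all $t\le2^k$. By Markov's inequality this has probability at most $2^{-k}V_i(k^2)$. Therefore
$$
\mathbb EU'\le K\sum_{n>\Lambda^2}e^{-n\eta^2/2}\big(1+e^\Lambda(n+B)\big)+K\sum_{k>2\Lambda}m_k2^{-k}e^\Lambda(k^2+B)\le Be^{-\Lambda/4}.
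$$
With Lemma 2 this gives $B\le C\Lambda^2+Be^{-\Lambda/4}$. Hence $B=O(\Lambda^2)$, and the remaining claims follow. ∎

**Lemma 4.** *There is an event $\mathcal G$ of probability $1-O(\Lambda^{-2})$ on which the following hold for all $t\le T$.*

1. *If $J_t=j$ and $X_i(t)=1$, then $\log t\ge D_{ij}-w$.*
2. *Suppose that $t$ is stalled for $i$, or is a sampling mistake showing $i$, or starts an epoch in which $i$ bids. Then $\log t\le H_i+w$.*
3. *If $i\ge2$ and $\log t\le2\Lambda$, then $\log t\le d_i(S_i(t))+C\varepsilon$. Consequently $S_i(t)\ge N_i(\log t)-O(\varepsilon)$.*
4. *If $t$ is a sampling mistake with $I_t=i$ and $J_t=j$, then $\log t\ge D_{ij}+S_i(t)\kappa_{ij}-C\varepsilon$. Consequently $S_i(t)\le N_i(\log t)+O(\varepsilon)$.*
5. *Suppose that $i$ bids in epoch $k$ and $k\log2\ge D_{il}+w$ for some $l<i$. Then the epoch has no bid mistake with $I_t=i$ and $J_t<l$. If the epoch ends by slot $T$, arm $i$ is shown at least $m_k$ times in it.*

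*Proof.* By Lemma 3 we may assume $U'=0$. Then $U\le C\Lambda^2$, and all bids occur in epochs $k\le2\Lambda$.

*Item 1.* A union bound shows that it fails with probability at most $K^2e^{-w}$.

*Item 2.* By Lemma 2 we may assume that no slot stalled for $i$ has $S_i(t)>\Lambda^2$. Since $U'=0$, every slot listed in item 2 then has $S_i(t)\le4\Lambda^2$. The slots with $S_i(t)\le4\Lambda^2$ form an initial segment. By Lemma 3 and Markov's inequality, its length exceeds $e^{H_i+w}$ with probability $O(\Lambda^2e^{-w})$.

*A tail estimate.* Call level $n$ of arm $i$ *accurate* if $n<\sqrt\Lambda$ or $|\hat p_{i,n}-p_i|\le\eta$. By Hoeffding's inequality, all levels of all arms are accurate with probability $1-O(\Lambda^{-2})$. We include this event in $\mathcal G$. Suppose the current level $n=S_i(t)$ is accurate, $j<i$ and $|u-p_j|\le2\eta$. Lemma 1 gives
$$
\big|\log\mathbb P(\theta_i(t)\le u\mid\mathcal F_t)+n\kappa_{ij}\big|\le C(\eta n+\sqrt\Lambda).\tag{5}
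$$
For $n<\sqrt\Lambda$ this uses the boundedness of $\mathrm{kl}^+(\cdot,u)$. For larger $n$ it uses the Lipschitz continuity of $\mathrm{kl}$ near $(p_i,p_j)$, and $\log(n+1)\le\eta n+\log(1/\eta)$.

*Item 3.* The claim is trivial at levels with $d_i(n)\ge2\Lambda$. There are $O(\Lambda)$ other levels, all of size $O(\Lambda)$. Fix one of them, and put $j=b_i(n)$.

Consider a slot in which the level of $i$ is accurate and at most $n$. By (5), the event
$$\{J_t=j,\ X_i(t)=1,\ \theta_i(t)\le p_j-2\eta\}$$
has conditional probability at least $e^{-d_i(n)-C\varepsilon}$. This event makes the slot low, whichever arm is shown. The expected number of slots under consideration is therefore at most $e^{d_i(n)+C\varepsilon}\,\mathbb EU$.

By Markov's inequality, their number is at most $e^{d_i(n)+C\varepsilon+w}$, except with probability $O(\Lambda^2e^{-w})$. When all levels are accurate, these slots form an initial segment. A union bound over $i$ and $n$ proves item 3, since $w=O(\varepsilon)$.

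*Item 4.* Since $U'=0$, only levels $n\le\Lambda^2$ matter. Fix $i$, $j$ and such an $n$. When $i$ is at level $n$ and this level is accurate, (5) bounds the conditional probability of a sampling mistake with $I_t=i$ and $J_t=j$ by
$$\exp\big(-D_{ij}-n\kappa_{ij}+C(\eta n+\sqrt\Lambda)\big).$$
Take a union bound over slots, and then over $i,j,n$. Except with probability $O(\Lambda^2e^{-w})$, every such mistake satisfies
$$\log t\ge D_{ij}+n\kappa_{ij}-C(\eta n+\sqrt\Lambda)-w.$$
Item 2 gives $\log t\le\Lambda+w$, which forces $n=O(\Lambda)$. The subtracted terms are then $O(\varepsilon)$.

*Item 5.* Consider the window of epoch $k$ in which $p_l-2\gamma_0\le\beta_t\le p_l-\gamma_0$. It has at least $\gamma_02^{k-1}$ slots. The number of these with $J_t=l$ and $X_i(t)=1$ is binomial with mean at least $\gamma_0e^w/2$. Apply Chebyshev's inequality and a union bound over the eligible $i$, $l$ and $k\le2\Lambda$. Except with probability $O(\Lambda e^{-w})$, this number exceeds $\Lambda^3$ in every such window that ends by slot $T$.

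If the bid of $i$ were live throughout the window, all these slots would be low. This contradicts $U\le C\Lambda^2$. So the bid is not live at any slot $t\le T$ of the epoch with $\beta_t<p_l-2\gamma_0$. A bid mistake with $J_t<l$ would need $\beta_t\le p_{l-1}+\eta<p_l-2\gamma_0$, which proves the first assertion. The last slot of the epoch has $\beta_t=2^{-k}<p_l-2\gamma_0$, which proves the second. ∎

By Lemmas 2–4, the regret incurred outside $\mathcal G$ is at most
$$\mathbb EZ+C\Lambda^2\,\mathbb P(\mathcal G^c)+\mathbb EU'=O(\varepsilon).$$
Stalled slots also contribute $O(\varepsilon)$ in expectation. The next two proofs therefore work on $\mathcal G$, and item numbers refer to Lemma 4.

*Proof of Theorem 3.* Fix $i\ge2$. Consider a sampling mistake that shows $i$ at level $n$ with $J_t=j$. Items 2–4 give
$$n\le N_i(H_i)+O(\varepsilon),\qquad D_{ij}+n\kappa_{ij}\le d_i(n)+O(\varepsilon).$$
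The lines $D_{ij}+n\kappa_{ij}$ have distinct slopes. Any two of them are within $O(\varepsilon)$ of each other at only $O(\varepsilon)$ integers $n$. Outside $O(\varepsilon)$ levels, the mistake therefore has $j=b_i(n)$ and costs $\Delta_{i,b_i(n)}$.

Conversely, suppose $H_i\ge w$; otherwise $N_i(H_i)=O(\varepsilon)$ and no lower bound is needed. Put $t_1=\lfloor e^{H_i-w}\rfloor$. Item 3 gives $S_i(t_1)\ge N_i(H_i)-O(\varepsilon)$. By item 1, every showing of $i$ before $t_1$ is a mistake. At most $Z$ of these are stalled, and the rest are sampling mistakes.

The total loss from showing $i$ thus differs from $\sum_{0\le n<N_i(H_i)}\Delta_{i,b_i(n)}$ by $O(\varepsilon+Z)$. This sum differs from the integral in (4) by $O(1)$, because $b_i$ is a step function with fewer than $K$ steps. Sum over $i$ and take expectations, using $\mathbb EZ=O(\varepsilon)$ and $\mathcal C^{TS}\,\mathbb P(\mathcal G^c)=O(1)$. ∎

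*Proof of Theorem 5.* Put $m=\Lambda^{13/14}$. On $\mathcal G$, every bid has $m_k=O(m)$. Fix $j<i$. By (1), it suffices to show that at most $N_i(H_{ij})+O(mw)$ mistakes that are not stalled have $I_t=i$ and $J_t\le j$.

*Step 1: few bids are spurious.* Call a bid of $i$ *spurious* if the preceding epoch has no sampling mistake showing $i$. Arm $i$ was shown in that preceding epoch and did not bid in it. So this showing, at some slot $t$, either had $J_t=i$ or was stalled.

If $J_t=i$, item 1 applied to $t$ and item 2 applied to the bid give $|\log t-D_{ii}|\le w$. If $t$ was stalled for $l$, the same items give $|\log t-D_{ll}|\le w$. Hence arm $i$ makes $O(w)$ spurious bids.

*Step 2: the policy buys few samples ahead of their deadlines.* We claim that for every $t\le T$,
$$
\#\{\text{mistakes up to slot }t\text{ that show }i\text{ and are not stalled}\}\le N_i(\log t)+O(mw).\tag{6}
$$
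Let $u\le t$ be the last sampling mistake showing $i$, with $u=0$ if there is none. By item 4, arm $i$ is shown at most $N_i(\log t)+O(\varepsilon)$ times up to slot $u$.

The remaining mistakes in (6) are bid mistakes. Each belongs to a spurious bid, or to a bid in the epoch of $u$ or the next epoch. There are $O(w)$ such bids, and each causes $O(m)$ bid mistakes. This proves (6).

By item 2, all sampling and bid mistakes showing $i$ have $\log t\le H_i+w+\log2$. If $H_{ij}=H_i$, then (6) completes the proof. Otherwise $H_{ij}=D_{il}$ for some $l$ with $j<l<i$. Let $k_0$ be the least integer with $k_0\log2\ge D_{il}+m$. By (6), the epochs before $k_0$ contribute at most $N_i(H_{ij})+O(mw)$. By item 5, the epochs from $k_0$ onwards have no bid mistake with $I_t=i$ and $J_t\le j$. It remains to count their sampling mistakes.

*Step 3: sampling mistakes are rare from epoch $k_0$ onwards.* Call an epoch $k\ge k_0$ *marked* if it has a sampling mistake showing $i$. By item 2, a marked epoch satisfies $m\le k\le2\Lambda$. By items 3 and 4, each such mistake occurs at a level within $O(\varepsilon)$ of $N_i(k\log2)$. The levels are distinct, so a marked epoch has $O(\varepsilon)$ such mistakes.

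Let $k$ and $k'\ge k+2$ both be marked. We claim that
$$S_i(2^{k+2})\ge N_i(k\log2)+m_k-O(\varepsilon).$$
If $i$ bids in epoch $k$ or $k+1$, this follows from items 3 and 5. If it bids in neither, the bidding rule implies $S_i(2^{k+1})>(k+1)^2$. This is stronger than the claim, because $N_i(k\log2)=O(k)$ and $k\ge m$ is large.

Apply item 4 in epoch $k'$ and use the Lipschitz continuity of $N_i$. This gives $k'-k\ge cm_k-C\varepsilon$. Since
$$m_k\ge\Lambda^{169/196}\qquad\text{and}\qquad\varepsilon=\Lambda^{168/196},$$
we obtain $k'-k\ge cm_k/2$.

Each range $x\le k\le2x$ therefore has $O(x^{1/14})$ marked epochs. Summing over dyadic ranges up to $2\Lambda$ gives $O(\Lambda^{1/14})$ marked epochs. Together they contain $O(\varepsilon\Lambda^{1/14})=O(m)$ sampling mistakes showing $i$. ∎

*Proof of Theorem 2.* Here $D_{21}=\lambda+o(1)$ and $D_{22}=(1+\delta)\lambda$, so $\mathcal C^*=(\delta\lambda+o(1))\Delta_{21}/\kappa_{21}$. Fix a small $\gamma>0$, and put
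$$t_2=\lfloor\lambda^2e^\lambda\rfloor,\qquad n_0=\frac{(1-\gamma)\lambda}{\mathrm{kl}(p_2,p_1-\gamma)}.$$
The following statements hold with probability tending to one.

- Arm 2 never accepts alone up to slot $t_2$, since the expected number of such slots is at most $\lambda^2e^{-\delta\lambda}$.
- Arm 2 accepts at least $\lambda^2/2$ times in $[e^\lambda,t_2]$.
- Arm 1 accepts alone, and so is shown, at least $e^\lambda/2$ times before slot $e^\lambda$. By the strong law of large numbers and the lower bound on the index, $L_1(t)>p_1-\gamma$ throughout $[e^\lambda,t_2]$.
- By the strong law, $n\,\mathrm{kl}^+(\hat p_{2,n},p_1-\gamma)\le\lambda$ for all $1\le n\le n_0$.

On these events, arm 2 is placed first in every slot of $[e^\lambda,t_2]$ with $S_2(t)\le n_0$. It is therefore shown at least $n_0$ times by slot $t_2$, and every showing is a mistake. Hence $\mathcal R(\infty)\ge(1-o(1))\,n_0\Delta_{21}$. Divide by $\mathcal C^*$ and let $\gamma\downarrow0$. ∎
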